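# The Price of Noise in Leave-One-Out Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of binary partitions of VC dimension $d$ defines two leave-one-out problems with log-loss. In the deterministic problem the label is the group of the feature. In the probabilistic problem each group has an unknown label distribution. Fogel and Feder showed that, for the worst class, both have min-max regret $(d+o(1))\frac{\log N}{N}$. We ask how far apart the two regrets can be for the *same* class. We first determine the deterministic regret of every VC class, up to $O(\frac{\log\log N}{N})$, in terms of a combinatorial volume. For halfspaces in $\mathbb R^\nu$ the leading constant is $\lfloor \nu/2\rfloor$. We then show that deterministic and probabilistic leading constants $\alpha,\beta\ge0$ can occur together exactly when $\alpha\le\beta\le\sum_{j=1}^d\min\{1,\alpha/j\}$. Thus noise multiplies the leading term by at most the harmonic number $H_d$, and this is attained by classes that depend on $N$. For a class held fixed as $N\to\infty$, the largest possible ratio of the constants, over all $d$, lies between $2$ and $7/2$.

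## I. Introduction

In the information-theoretic view of learning, a learner outputs a distribution for an unknown label, pays the log-loss, and is compared with the best member of a hypothesis class. In the individual setting nothing is assumed about the source of the data. Fogel and Feder [1] studied batch learning in this setting by hiding each of the $N$ labels in turn and averaging the regret.

Two of their models are built from one object, a class $\mathcal G$ of partitions of the features into two groups. The *deterministic* model labels a feature by its group. The *two-group* model attaches an arbitrary label distribution to each group, so it is the deterministic model seen through an unknown noisy channel. If $\mathcal G$ has VC dimension $d$, the two-group regret is at most about $\frac{d\log N}{N}$, and the deterministic "$d$-unique-values" class already requires this much [1]. So on the worst class, noise is free.

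This leaves open whether noise is free on every class and, if not, how much it can cost. Bounds in terms of $d$ cannot decide this. One needs the leading term of both regrets, class by class.

We find that the two regrets measure different things. Both depend on how a partition can be changed at a few features $X_1,\dots,X_k$. The deterministic learner pays for each change given all the others, which amounts to $\sum_iH(X_i\mid X_{-i})$. The noisy learner pays the joint entropy $H(X_1,\dots,X_k)$. The chain rule in a random order relates the two, and it produces the factor $H_d=1+\frac12+\dots+\frac1d$.

## II. Previous Works

### A. Leave-One-Out Learning

For the $0$-$1$ loss, the one-inclusion graph gives at most $d$ leave-one-out mistakes on realizable data [2]. Leave-one-out bounds for the log-loss go back to [3], and thresholds on the line were treated in [4]. The closest work is [1]. Besides the worst-class result above, it bounds the deterministic regret by about $\frac{k\log N}{N}$ when every subgraph of the one-inclusion graph has a node of degree at most $k$. Our deterministic learner refines that construction.

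More recently, Qian and Xu [5] proved multiplicative leave-one-out oracle inequalities for several losses, including the log-loss. Bounds of optimal order were obtained for agnostic classification [6] and for finite classes with bounded losses [7]. For sequential prediction, where the basic quantity is the Shtarkov sum [8], two-group classes were studied in [9], [10]. These results are stated through the VC dimension or the size of the class, and do not give the leading constant of a particular class.

### B. Local Complexity Measures

The number of labelings near a given labeling is studied in computational geometry as the number of $(\le k)$-sets [11] and as shallow-cell complexity [12]. Its relatives in learning theory include the star number [13] and local packing numbers [14]. The volume defined below comes from an unequal-sided version of the pseudo-cubes of multiclass and list learning [15], [16].

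We borrow several techniques. The sampling arguments follow Clarkson and Shor [11]. Averaging entropies over subsets is due to Han [17], and $\sum_iH(X_i\mid X_{-i})$ is the erasure entropy of [18]. Lemma 3 is a weak form of the main result of [19]. Online bounds with a negative distance term are exploited in [20], and comparison with an erasure channel is used in [21].

## III. Contributions and Paper Outline

1. *Deterministic classes.* We determine the regret of every deterministic VC class up to $O(\frac{\log\log N}{N})$ (Theorem 1).

2. *The price of noise.* We determine all pairs of deterministic and two-group leading constants that are possible in VC dimension $d$ (Theorem 2). **The worst-case price of noise is the factor $H_d$.**

3. *Fixed classes.* If the class does not change with $N$, the two constants are within a factor $7/2$ in every dimension, and no factor below $2$ suffices (Theorem 3). For halfspaces they coincide and are about half the VC dimension (Corollary 1).

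Section IV gives the definitions. Sections V, VI and VII present the three results, and Section VIII concludes. All proofs are in the appendix.

## IV. Formal Problem Definition and Notations

Let $\mathcal G\subseteq\{0,1\}^{\mathcal X}$ be nonempty with VC dimension at most $d$, where $d\ge1$. Let $\mathcal Y=\{0,\dots,m-1\}$ with $m\ge2$. Following [1], with $z_t=(x_t,y_t)$,

$$R^*_{loo}(x^N,\Theta)=\min_q\max_{y^N}\max_{\theta\in\Theta}\frac1N\sum_{t=1}^N\log\frac{p_\theta(y_t|x_t)}{q(y_t|x_t,z^{N\setminus t})}.$$

The two-group class $\Theta_{\rm two}$ consists of the models $p_\theta(y|x)=p_{g(x)}(y)$, where $g\in\mathcal G$ and $p_0,p_1$ are distributions on $\mathcal Y$. The deterministic class $\Theta_{\rm det}$ is the subclass with $p_0(0)=p_1(1)=1$. For it, only realizable sequences matter. We study the total regrets on the worst feature sequence,

$$D_N=N\sup_{x^N}R^*_{loo}(x^N,\Theta_{\rm det}),\qquad T_N=N\sup_{x^N}R^*_{loo}(x^N,\Theta_{\rm two}).$$

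Clearly $0\le D_N\le T_N$. The supremum is needed for a meaningful comparison, since listing every feature twice makes the deterministic regret zero.

Features may repeat. We may still let the learner know the index $t$, and write $q_t$ for its prediction. Indeed, averaging such a learner over the permutations that preserve $x^N$ gives a rule that depends only on $x_t$ and the multiset of training examples. By convexity, this does not increase the worst-case regret.

### A. Notations

For $g_0\in\mathcal G$ and a finite $V\subseteq\mathcal X$, let

$$\mathcal F(g_0,V)=\big\{\{x\in V:g(x)\ne g_0(x)\}:g\in\mathcal G\big\}.$$

This family has VC dimension at most $d$. Let $\phi_r(n)$ be the largest number of its members of size at most $r$, over all $g_0$ and all $|V|\le n$.

A **configuration on at most $n$ points** consists of a center $g_0\in\mathcal G$, disjoint sets $V_1,\dots,V_k$ whose union $V$ has at most $n$ points, and a nonempty $\mathcal H\subseteq V_1\times\dots\times V_k$ such that

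$$\{v_1,\dots,v_k\}\in\mathcal F(g_0,V)\quad\text{for every }v\in\mathcal H.$$

We fix a witness $g_v\in\mathcal G$ for each $v$. Nonempty subsets and coordinate projections of a configuration are again configurations.

A **line** in direction $i$ is a maximal set of tuples of $\mathcal H$ that agree outside coordinate $i$. The **side** $s_i$ is the smallest size of such a line, and the **volume** is $s_1\cdots s_k$. We allow $k=0$, with volume $1$.

| Symbol | Meaning |
|---|---|
| $\psi(n)$ | Largest volume of a configuration on at most $n$ points |
| $\phi(n)$ | $\phi_d(n)$ |
| $L$ | $\log N$ (all logarithms are natural) |
| $A\lesssim B$ | $A\le L^{O(1)}B$ |
| $H(\cdot)$, $H_d$ | Entropy, harmonic number |

Unless stated otherwise, implied constants depend only on $d$ and $m$, and $N$ is large in terms of $d$ and $m$. In particular, the bounds are uniform in $\mathcal G$.

## V. Deterministic Hypothesis Classes

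**Setting:** The realizable label sequences are the nodes of the one-inclusion graph, and two nodes are adjacent if they differ in one label. A learner divides one unit of probability between the two ends of each edge.

**Results:** Our first theorem gives the leading term for every class.

**Theorem 1.** *For every class of VC dimension at most $d$,*

$$D_N=\log\psi(N)+O(\log\log N).$$

For the lower bound, we delete a small random part of the features of a configuration. A changed feature then cannot be told apart from the deleted features on its line.

For the upper bound, a random subsample first confines the true labeling to a small Hamming ball. We then peel the one-inclusion graph as in [1], but give a removed node a probability inversely proportional to the current degree of its neighbor, in place of $1/N$. The main step shows that a subgraph with no cheap node contains a configuration of large volume.

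For the $d$-unique-values class, $\psi(N)=\Theta(N^d)$, which recovers the constant $d$ of [1].

## VI. The Price of Noise

**Setting:** We now compare $D_N$ and $T_N$ for the same $\mathcal G$ and the same $N$.

**Results:** The comparison needs a formula for $T_N$ of the same precision.

**Proposition 1.** *For every class of VC dimension at most $d$, $\;T_N=\log\phi(N)+O(\log\log N)$.*

Our main result describes exactly how the two regrets are related.

**Theorem 2.**

*(a) For every class of VC dimension at most $d$,*

$$D_N\le T_N\le\sum_{j=1}^d\min\Big\{\log N,\frac{D_N}{j}\Big\}+O(\log\log N).$$

*(b) Let $0\le\alpha\le d$ and $\alpha\le\beta\le\sum_{j=1}^d\min\{1,\alpha/j\}$. For every large $N$ there is a class of VC dimension at most $d$ with*

$$D_N=\alpha\log N+O(\log\log N),\qquad T_N=\beta\log N+O(\log\log N).$$

*In particular, $T_N\le H_dD_N+O(\log\log N)$, and the case $\alpha=1$, $\beta=H_d$ shows that $H_d$ cannot be lowered.*

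Part (a) applies Theorem 1 to every projection of a large, nearly regular configuration. Part (b) uses products of Reed–Solomon codes.

**Discussion:** To see the gap for $d=2$, let the features be the vertices of about $\sqrt N$ disjoint copies of $K_{\sqrt N,\sqrt N}$. Let each hypothesis mark the two ends of an edge.

If only one end is in the sample, the deterministic learner must find it among $N$ candidates and pays $\log N$. If both are present, each narrows the other down to $\sqrt N$ candidates, and the total is again $\log N$. With noise and repeated features, the reference can overfit. It picks the best-fitting of $N$ vertices, and then the best-fitting of its $\sqrt N$ neighbors. This gains $\frac32\log N$.

The additive term in part (a) is necessary. Thresholds on the line have $D_N\le\log4$, since their one-inclusion graph is a path. On the other hand, inequality (4) of the appendix with fair random labels, together with Pinsker's inequality, gives $T_N\ge E\max_{n\le N}S_n^2/(2n)$ for a simple random walk $S_n$. This maximum is $(1+o(1))\log\log N$ in probability [24].

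## VII. Fixed Hypothesis Classes

**Setting:** The classes in Theorem 2(b) depend on $N$. For a single class, define

$$\alpha(\mathcal G)=\limsup_{N\to\infty}\frac{D_N}{\log N},\qquad\beta(\mathcal G)=\limsup_{N\to\infty}\frac{T_N}{\log N}.$$

**Results:** A bound on $\alpha(\mathcal G)$ restricts the class at all scales at once. This removes the dependence on the dimension.

**Theorem 3.** *For every class of finite VC dimension, either $\alpha(\mathcal G)=\beta(\mathcal G)=0$, or*

$$1\le\alpha(\mathcal G)\le\beta(\mathcal G)\le\tfrac72\,\alpha(\mathcal G).$$

*The constant $\frac72$ cannot be replaced by any constant smaller than $2$.*

So for large $d$, no single class with a nonzero leading constant pays the harmonic price at all sample sizes. For halfspaces, noise does not change the leading term.

**Corollary 1.** *For affine halfspaces in $\mathbb R^\nu$, both $D_N$ and $T_N$ equal $\lfloor\nu/2\rfloor\log N+O(\log\log N)$.*

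For this class, the VC bound of [1] gives the constant $\nu+1$.

## VIII. Conclusions and Future Work

The agreement between the deterministic and two-group regrets found in [1] is the corner $\alpha=\beta=d$ of a larger region, which Theorem 2 describes completely. Elsewhere in the region, noise can cost a factor of up to $H_d$.

We have not determined the best constant in Theorem 3, nor the coefficients of the $\log\log N$ terms. Our learners are not designed to be efficient. It would also be interesting to extend Theorem 1 to the multi-class setting of [1].

## Appendix: Proofs

We use the following published facts.

- **(F1)** A finite family $\mathcal E$ of sets shatters at least $|\mathcal E|$ sets [22]. Hence $\mathcal G$ has at most $M_0:=N^{2d}$ patterns on $N$ points.
- **(F2)** The one-inclusion graph of a finite family $\mathcal E$ of VC dimension at most $d$ has at most $d|\mathcal E|$ edges [2].
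- **(F3)** For every $n$, every sufficiently large family of sets of size at most $d$ contains $n$ sets whose pairwise intersections all coincide [23].
- **(F4)** For fixed $\nu$ and $r$, a set of $N$ points in general position in $\mathbb R^\nu$ has $O(N^{\lfloor\nu/2\rfloor})$ subsets of size at most $r$ that are cut off by a halfspace [11].

We also use an averaging device. Let $S$ be a random set containing each index with probability $\epsilon<1$. Suppose that for $t\notin S$ we have a randomized prediction $\tilde q_t$ that does not use $y_t$. Then $q_t=E[\tilde q_t\mid t\notin S]$ is a valid learner. By Jensen's inequality, for any fixed positive numbers $\pi_t$,

$$(1-\epsilon)\sum_t\log\frac{\pi_t}{q_t(y_t)}\le E\sum_{t\notin S}\log\frac{\pi_t}{\tilde q_t(y_t)}.\tag{1}$$

### Combinatorial Lemmas

**Lemma 1.** *Let $\Pi_1,\dots,\Pi_s$ be partitions of a nonempty finite set $\Omega$. There is $\Omega'\subseteq\Omega$ with $|\Omega'|\ge|\Omega|/2$ such that every block of $\Pi_i$ that meets $\Omega'$ contains at least $|\Omega|/(2s|\Pi_i|)$ elements of $\Omega'$.*

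*Proof.* As long as some block violates the condition, delete its remaining elements. Each block is emptied at most once, so at most $|\Omega|/2$ elements are deleted. ∎

**Lemma 2.** *(a) $\phi_r(N)\le e(r+1)^d\phi(N)$ for every integer $r\ge1$. (b) There is a configuration on at most $N/L^2$ points with $k\le d$ and $|\mathcal H|\gtrsim\phi(N)$.*

*Proof.* (a) Take a family attaining $\phi_r(N)$. By (F1) it shatters at least $\phi_r(N)$ sets $B$. Each has size at most $d$ and lies in some member $F_B$. Let $W$ contain each point independently with probability $1/(r+1)$. Then $F_B\cap W=B$ with probability at least $(r+1)^{-d}/e$. For any $W$, at most $\phi(N)$ sets $B$ arise in this way.

(b) In a family attaining $\phi(N)$, at least $\phi(N)/(d+1)$ members have the same size $k\le d$. Independently send each point to one of $V_1,\dots,V_k$, with probability $\tau=1/(2dL^2)$ for each, and discard it otherwise. A member of size $k$ gets one point in each $V_i$ with probability at least $\tau^d$. By the Chernoff bound, more than $N/L^2$ points survive with probability at most $e^{-N/(6L^2)}\le\tau^d/2$. So some outcome has at most $N/L^2$ points and retains a fraction $\tau^d/2$ of these members. ∎

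For a configuration $\mathcal H$, let $X$ be uniform on $\mathcal H$. Call $\mathcal H$ **regular** if, for all disjoint $A,C\subseteq[k]$, every value of $X_C$ is compatible with $\exp\big(H(X_A|X_C)+O(\log L)\big)$ values of $X_A$.

**Lemma 3.** *Every configuration $\mathcal H_0$ on at most $N$ points with $k\le d$ contains a regular configuration $\mathcal H$ with $|\mathcal H|\gtrsim|\mathcal H_0|$.*

*Proof.* For $v\in\mathcal H_0$ and $A\subseteq[k]$, count the tuples that agree with $v$ on $A$, and round down to a power of two, $f_A(v)$. There are $L^{O(1)}$ possible vectors $(f_A(v))_A$, so one vector $(f_A)_A$ is shared by a set $\Omega$ with $|\Omega|\gtrsim|\mathcal H_0|$.

The partition of $\Omega$ by $v_A$ has at most $|\mathcal H_0|/f_A$ blocks. Apply Lemma 1 to these $2^k$ partitions and call the result $\mathcal H$. Every surviving block for $A$ has size $f_A$ up to a factor $L^{O(1)}$. Hence $H(X_A)=\log(|\mathcal H|/f_A)+O(\log L)$, and each value of $X_C$ has $f_C/f_{A\cup C}$ extensions up to such a factor. ∎

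### Proof of Theorem 1

We first note that $\psi(N)$ is attained with $k\le d$, so that $\log\psi(N)\le dL$. A coordinate with side $1$ can be fixed at one of its values and dropped, without decreasing the other sides. Suppose then that all sides are at least $2$, and take $v\in\mathcal H$. By moving along lines we can change exactly any chosen set of coordinates of $v$. So $\{v_1,\dots,v_k\}$ is shattered, and $k\le d$.

**Lower Bound:** Take a configuration of volume $\psi(N)$ with $k\le d$. Let $X$ be uniform on it, and label the features by $g_X$. Fix any $x_*\in\mathcal X$ and put $B=g_X(x_*)$. Independently of $X$, form $W$ by deleting each point of $V$ with probability $\delta=1/L$. The feature sequence lists $W$ and is padded to length $N$ with copies of $x_*$.

For a fixed $W$, the expected loss of any learner at a point is at least the conditional entropy of its label given the other labels. For the points of $V_i$, we also condition on $X_{-i}$ and $B$, which can only lower this entropy. Given $X_{-i}$ and $B$, the coordinate $X_i$ is uniform on a set $\Phi$, and

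$$E\log|\Phi|=H(X_i\mid X_{-i},B)\ge\log(s_i/2).$$

If $X_i\in W$, the posterior probability of the true label at $X_i$ is $1/(1+|\Phi\setminus W|)$. So the points of $V_i$ contribute at least

$$E\big[\mathbf 1\{X_i\in W\}\log(1+|\Phi\setminus W|)\big].$$

For $Z\sim\mathrm{Bin}(n-1,\delta)$ we have $E\log(1+Z)\ge-\log E\frac1{1+Z}\ge\log(n\delta)$. Averaging over $W$ and summing over $i$ gives

$$D_N\ge(1-\delta)\sum_{i=1}^k\log\frac{\delta s_i}{2}=\log\psi(N)-O(\log L).$$

**Peeling:** Let $\mathcal F$ be a nonempty family of subsets of a set of at most $N$ points, viewed as labelings. Write $U\sim F$ if $|U\triangle F|=1$, and let $\deg_{\mathcal E}$ be the degree within a subfamily $\mathcal E$. Define

$$\Lambda(\mathcal F)=\max_{\emptyset\ne\mathcal E\subseteq\mathcal F}\ \min_{F\in\mathcal E}\ \sum_{U\in\mathcal E,\,U\sim F}\log\big(4L\deg_{\mathcal E}U\big).\tag{2}$$

Remove the nodes one at a time, always choosing a node $F$ that minimizes the sum in (2) for the remaining family $\mathcal E$. On each remaining edge $FU$, give $F$ the probability $1/(4L\deg_{\mathcal E}U)$ and give $U$ the rest. If only one completion of the training labels lies in $\mathcal F$, give it probability $1-1/N$. If none does, predict $1/2$.

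A node pays at most $\Lambda(\mathcal F)$ on the edges present at its removal. Its other edges were assigned at distinct values of its degree, so on them it gave away a total probability of at most $H_N/(4L)\le1/2$. These edges cost at most $\log2$. The coordinates with no edge cost at most $2$ in total. Thus every member of $\mathcal F$ has loss at most $\Lambda(\mathcal F)+3$. On any input, all assigned probabilities are at least $N^{-2}$.

**Extracting a Configuration:** Let $r=\lceil(2d+2)L^2\rceil$. We claim that if $\mathcal F\subseteq\mathcal F(g_0,V)$, $|V|\le N$, and all members of $\mathcal F$ have size at most $r$, then

$$\Lambda(\mathcal F)\le\log\psi(N)+O(\log L).\tag{3}$$

Let $\mathcal E$ attain the maximum in (2). By (F2) its degrees sum to at most $2d|\mathcal E|$, so at least half of its nodes have degree at most $4d$. List the neighbors of each such node as $U_i(F)=F\triangle\{v_i(F)\}$, $i=1,\dots,k$. Define the type of $F$ to consist of:

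- the number $k$;
- the set $J=\{i:v_i(F)\in F\}$;
- the degrees $\deg_{\mathcal E}U_i(F)$, rounded down to powers of two $b_i$.

There are $L^{O(1)}$ types, so one type contains $\gtrsim|\mathcal E|$ nodes. Fix it. By (2), $\prod_ib_i\gtrsim e^{\Lambda(\mathcal F)}$.

Independently send each point of $V$ to one of the sets $V_i$, $i\in J$, with probability $\tau=1/(8dr)$ for each, and discard it otherwise. Call a node of our type *good* if $F\cap V_i=\{v_i(F)\}$ for all $i\in J$. This has probability at least $\tau^{4d}(1-4d\tau)^r\ge\tau^{4d}/2$. Fix an outcome whose set $\Omega$ of good nodes satisfies $|\Omega|\gtrsim|\mathcal E|$.

For each $i\le k$, partition $\Omega$ by the value of $U_i(F)$. At most $2d|\mathcal E|/b_i$ nodes have degree at least $b_i$, which bounds the number of blocks. Lemma 1 gives a nonempty $\Omega'$ in which every block of the $i$-th partition has size $\gtrsim b_i$.

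If $i\notin J$, the members of a block are obtained by deleting one point from a common set of size at most $r$. Hence $b_i\lesssim r\lesssim1$.

If $i\in J$, the members of a block have the form $U\cup\{v\}$, with a common $U$ and distinct $v\in V_i$. They therefore meet every other $V_j$ in the same point.

It follows that $\{(v_i(F))_{i\in J}:F\in\Omega'\}$ is a configuration with sides $s_i\gtrsim b_i$. Its volume is $\gtrsim\prod_{i\le k}b_i$, which proves (3).

**Localization:** The label of a repeated feature can be copied at no loss. So we may assume that the features form a set $V$ of at most $N$ distinct points.

Let $S$ contain each point independently with probability $1/L$. Choose $g_0\in\mathcal G$ consistent with the labels on $S$, by a fixed rule that uses only these labels. On $V\setminus S$, encode labelings by their disagreement with $g_0$, and use the peeling learner for

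$$\{F\in\mathcal F(g_0,V\setminus S):|F|\le r\}.$$

The true labeling misses this family only if some pattern at distance greater than $r$ from it agrees with it on $S$. This has probability at most $M_0e^{-r/L}\le N^{-2}$, and the loss is then at most $2NL$. By (1) with $\pi_t=1$ and by (3),

$$(1-1/L)D_N\le\log\psi(N)+O(\log L).$$

Since $\log\psi(N)\le dL$, the theorem follows. ∎

### Proof of Proposition 1

**General Idea:** The lower bound lets the reference overfit pure noise. The upper bound reduces the problem to the Shtarkov sum of a small Hellinger ball, and bounds this sum by $\phi(N)$.

**Lower Bound:** If the labels are drawn from a product law $P$, no learner has expected total loss below $E[-\log P(Y^N)]$. Hence, for every $x^N$,

$$T_N\ge E\max_\theta\log\frac{p_\theta(Y^N|x^N)}{P(Y^N)}.\tag{4}$$

Take the configuration of Lemma 2(b) and fix $x_*\in\mathcal X$. Keep at least half of the tuples so that $g_v(x_*)$ has a common value $c_*$, and apply Lemma 3. Let $b_i$ be the least number of ways to extend a prefix $(v_1,\dots,v_{i-1})$ by one coordinate. By regularity and the chain rule, $\prod_ib_i\gtrsim\phi(N)$.

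Put $a_i=\max\{0,\lfloor\log_2(b_i/L^3)\rfloor\}$. List each point of $V_i$ exactly $3a_i$ times. This uses at most $N$ positions, and we pad the rest with $x_*$. For $c\in\{0,1\}$, let $p_c$ give probability $2/3$ to $c$ and $1/3$ to $1-c$. Let $P$ draw labels from $p_{g_0(x)}$ at the listed points and from $p_{c_*}$ on the padding.

Call $x\in V_i$ *lucky* if exactly $2a_i$ of its labels differ from $g_0(x)$. If $a_i=0$, every point is lucky. Otherwise, the probability of being lucky is

$$2^{-a_i}\Pr\big[\mathrm{Bin}(3a_i,\tfrac23)=2a_i\big]\ge\frac{2^{-a_i}}{3a_i+1}\ge\frac{2L}{b_i}.$$

Choosing one coordinate at a time, we find a tuple $v$ of lucky points with probability at least $1-dN^{-2}$. The likelihood ratio of $(g_v,p_0,p_1)$ to $P$ is then $2^{\sum a_i}$. In the remaining event, any tuple has ratio at least $2^{-3\sum a_i}$. So (4) gives $T_N\ge\log\phi(N)-O(\log L)$.

**Localization:** Write $h^2(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$. For product laws on $\mathcal Y^N$, put $\rho(P,P')=\sum_th^2(P_t,P'_t)$, so that $\sqrt\rho$ is a metric. The Shtarkov sum of a family $\mathcal B$ is $\mathrm{Sh}(\mathcal B)=\sum_{y^N}\max_{P\in\mathcal B}P(y^N)$.

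**Lemma 4.** *Let $\mathcal P$ be a family of at most $e^\mu$ product laws with full support, where $\mu\ge2$. Let $Z$ be the largest Shtarkov sum of a subfamily of $\rho$-diameter at most $4\mu^3$. Some learner has total leave-one-out regret at most $\log Z+7$ against $\mathcal P$.*

*Proof.* We first define a sequential *pilot*. It keeps a probability vector $w$ on $\mathcal P$, initially uniform. At index $t$, it chooses a nonnegative unit vector $u\in\mathbb R^m$ maximizing $\sum_Pw_P\log\langle u,\sqrt{P_t}\rangle$, and predicts $u^2$.

All partial derivatives of this objective are positive, so $u$ has no zero coordinate. The Lagrange condition is

$$\sum_Pw_P\frac{\sqrt{P_t(y)}}{\langle u,\sqrt{P_t}\rangle}=u(y)\quad\text{for all }y,$$

where the multiplier is found to be $1$ by taking the inner product with $u$. So $w$ remains a probability vector when each $w_P$ is multiplied by $\sqrt{P_t(y_t)}/\big(u(y_t)\langle u,\sqrt{P_t}\rangle\big)$. This is the pilot's update. A weight can grow by a total factor of at most $e^\mu$, and $-\log(1-h^2)\ge h^2$. Thus along any sequence of indices, and for every $P\in\mathcal P$,

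$$\sum_t\Big[\tfrac12\log\frac{P_t(y_t)}{u_t^2(y_t)}+h^2(u_t^2,P_t)\Big]\le\mu.\tag{5}$$

Let $\epsilon=1/\mu$. Draw independent uniform $\xi_1,\dots,\xi_N\in[0,1]$ and $\sigma\in[0,\epsilon]$, and put $S=\{t:\xi_t<\epsilon\}$. For every $t\in[N]$, let $\bar P_t$ be the pilot's prediction at $t$ after it has processed $\{i\ne t:\xi_i<\sigma\}$ in increasing order of $\xi_i$. The product law $\bar P$ uses only the labels on $S$, and $\bar P_t$ is independent of $\xi_t$.

Fix $y^N$ and $P$, and put $G=\sum_t\log(P_t(y_t)/\bar P_t(y_t))$. Run the pilot through $S$ in increasing order of $\xi_i$. Given $t\in S$, its prediction at $t$ has the law of $\bar P_t$. Taking expectations in (5) and dividing by $\epsilon$,

$$\tfrac12EG+E\rho(\bar P,P)\le\mu^2.\tag{6}$$

The family $\mathcal B=\{P'\in\mathcal P:\rho(\bar P,P')\le\mu^3\}$ has diameter at most $4\mu^3$. Let $Q$ be the average of three laws: $\bar P$, the uniform mixture of $\mathcal P$, and $\max_{P'\in\mathcal B}P'/\mathrm{Sh}(\mathcal B)$. If $\mathcal B$ is empty, the third law is arbitrary. Predict the labels on $S^c$ in index order, using the conditionals of the marginal of $Q$ on $S^c$. With $\pi_t=P_t(y_t)$, the right side of (1) becomes

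$$E\log\frac{P(y_{S^c})}{Q(y_{S^c})}.$$

If $EG\le0$, the first component of $Q$ bounds this by $\log3+(1-\epsilon)EG\le\log3$.

If $EG>0$, then (6) and Markov's inequality give $\Pr[P\notin\mathcal B]\le1/\mu$. The other two components then give the bound $\log3+\log Z+1$.

Finally, divide by $1-\epsilon$ and use $0\le\log Z\le\mu$. ∎

**Discretization:** For $n$ a power of two, let $\Gamma_n$ consist of the distributions $p^a(y)=a_y^2/\|a\|^2$, where $a$ is a positive integer vector with $\sqrt n\le\|a\|\le\sqrt n+\sqrt m$.

Given $p$, take $a_y=\lfloor\sqrt{np(y)}\rfloor+1$ and $\tilde p(y)=a_y^2/n\ge p(y)$. Then $p^a\in\Gamma_n$, and $\log z\le z-1$ gives

$$\mathrm{KL}(p\|p^a)\le\sum_y\frac{(\tilde p(y)-p(y))^2}{\tilde p(y)}\le\frac{4m}{n}.$$

Moreover, if $p^a\in\Gamma_n$ and $nh^2(p^a,p)\le s$, then $\|a-\sqrt{np}\|\le\sqrt{2s}+\sqrt m$. So $O((1+s)^{m/2})$ grid points satisfy this inequality.

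Fix $x^N$. Let $\mathcal P$ consist of the triples $(g,p_0,p_1)$, where $g$ is a pattern on $x^N$ and $p_c\in\Gamma_{n_c}$. Here $n_c\ge1$ is the least power of two that is at least the size of group $c$. For a given $g$, the best $p_c$ is the empirical distribution of its group, so restricting the reference to $\mathcal P$ costs at most $8m$. Lemma 4 applies with $\mu=O(L)$. It remains to prove $\mathrm{Sh}(\mathcal B)\lesssim\phi(N)$ whenever $\mathcal B\subseteq\mathcal P$ has diameter at most $R=4\mu^3$.

Fix $(g^*,p^*_0,p^*_1)\in\mathcal B$. For any other member, at least half of each nonempty group $c$ lies in one group $c'$ of $g^*$. Hence $n_ch^2(p_c,p^*_{c'})\le4R$. So only $L^{O(1)}$ pairs $(p_0,p_1)$ occur in $\mathcal B$. Shtarkov sums are subadditive, and we may fix the pair.

Put $\gamma=h^2(p_0,p_1)$. If $\gamma=0$, the Shtarkov sum is $1$. Otherwise, the patterns form a set $\mathcal A$ of Hamming diameter at most $R/\gamma$.

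**Bounding the Shtarkov Sum:** Put $\eta=2\gamma L^2$ and $r=\lceil4RL^2+3\log M_0\rceil$. By Lemma 2(a), it suffices to bound the sum by $O(\phi_r(N))$. If $\eta>1/2$, the diameter of $\mathcal A$ is at most $r$, and the sum is at most $|\mathcal A|\le\phi_r(N)$. Assume $\eta\le1/2$.

Call a letter $y$ *tame* if

$$\big|\sqrt{p_0(y)}-\sqrt{p_1(y)}\big|\le\tfrac1L\max_c\sqrt{p_c(y)}.$$

The other letters have total mass at most $\eta$ under each $p_c$. Let $p'_c$ be $p_c$ conditioned on the tame letters. Then $p_c=(1-\eta)p'_c+\eta p''_c$ for some distribution $p''_c$.

The ratio $z=p'_1/p'_0$ lies in $[e^{-8/L},e^{8/L}]$. Normalization is $\sqrt2$-Lipschitz on vectors of norm at least $1/\sqrt2$, so $h^2(p'_0,p'_1)\le2\gamma$. Therefore $E_{p'_0}(z-1)^2=O(\gamma)$, and Taylor's formula gives

$$E_{p'_0}z^L\le1+e^8L^2E_{p'_0}(z-1)^2\le e^{O(\eta)}.\tag{7}$$

The same holds with $0$ and $1$ exchanged.

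Let $S$ contain each index independently with probability $\eta$. The law of the labels under a pattern $g$ is the average over $S$ of the law that uses $p''$ on $S$ and $p'$ elsewhere. So our Shtarkov sum is at most the expected Shtarkov sum of the latter laws.

Divide $\mathcal A$ into *cells* by the restriction to $S$. Except with probability $2/M_0$, both of the following hold.

1. Every cell has Hamming diameter at most $3\log M_0/\eta$. Indeed, a pair at greater distance agrees on $S$ with probability at most $M_0^{-3}$.
2. Any two patterns differ in at most $r$ places of $S$. Indeed, this count is binomial with mean at most $2RL^2$, so it exceeds $r$ with probability at most $e^{4RL^2-r}\le M_0^{-3}$.

A Shtarkov sum is at most $M_0$ here, so the exceptional event contributes at most $2$. Outside it, there are at most $\phi_r(N)$ cells.

Within a cell, the factors on $S$ are common and sum to one. Let $\ell_g$ be the likelihood ratio of $g$ to a fixed member of the cell, and take expectations under that member. By (7) and the diameter bound, the cell contributes

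$$E\max_g\ell_g\le\Big(\sum_gE\ell_g^L\Big)^{1/L}\le\big(M_0^{O(1)}\big)^{1/L}=O(1).$$

This proves the proposition. ∎

### Proof of Theorem 2

The following lemma is the source of the harmonic number. Its conditional form is needed for Theorem 3.

**Lemma 5.** *Let $X$ be uniform on a regular configuration on at most $N$ points with $k\le d$. Let $B,C\subseteq[k]$ be disjoint, with $B\ne\emptyset$, and put $s=\max_{i\in B}H(X_i|X_C)$. There is $n\le N$ with $\log n\le s+O(\log L)$ such that*

$$H(X_B|X_C)\le\sum_{j=1}^{|B|}\min\Big\{s,\frac{\log\psi(n)}{j}\Big\}+O(\log L).$$

*Proof.* Consider the tuples with one fixed value of $X_C$. Let $n$ be the number of features that they use in the coordinates of $B$. Regularity gives the stated bound on $n$.

For $A\subseteq B$, the projection of these tuples onto $A$ is a configuration on at most $n$ points. By regularity, its side in direction $i$ is $\exp\big(H(X_i|X_{C\cup A\setminus\{i\}})+O(\log L)\big)$. Hence

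$$\sum_{i\in A}H\big(X_i\mid X_{C\cup A\setminus\{i\}}\big)\le\log\psi(n)+O(\log L).\tag{8}$$

Expand $H(X_B|X_C)$ by the chain rule in a uniformly random order. Given that the first $j$ indices form the set $A$, the $j$-th index is uniform on $A$. The conditional expectation of the $j$-th term is therefore $1/j$ times the left side of (8). Each term is also at most $s$. ∎

**Part (a):** Lemmas 2(b) and 3 give a regular configuration with $H(X)\ge\log\phi(N)-O(\log L)$. Apply Lemma 5 with $B=[k]$ and $C=\emptyset$; the case $k=0$ is trivial. Since $s\le L$ and $\psi(n)\le\psi(N)$,

$$\log\phi(N)\le\sum_{j=1}^d\min\Big\{L,\frac{\log\psi(N)}{j}\Big\}+O(\log L).$$

Now apply Theorem 1 and Proposition 1.

**Part (b):** For $\lambda\in[0,1]$, put $\Delta_j=(1-\lambda)\frac\alpha d+\lambda\min\{1,\frac\alpha j\}$ for $j\le d$, and $\Delta_{d+1}=0$. This sequence is nonincreasing, lies in $[0,1]$, and satisfies $\max_jj\Delta_j=\alpha$. Choose $\lambda$ so that $\sum_j\Delta_j=\beta$.

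Let $n=N/(d(2d)^d)$. By Bertrand's postulate, there are primes $q_1,\dots,q_d$ with

$$d\,n^{\Delta_l-\Delta_{l+1}}\le q_l\le2d\,n^{\Delta_l-\Delta_{l+1}}.$$

Take $\mathcal X=[d]\times\prod_l\mathbb F_{q_l}$, which has at most $N$ points. For each $l$, choose a polynomial $f_l$ over $\mathbb F_{q_l}$ of degree less than $l$. Let $g_f$ be the indicator of the $d$ points

$$\big(i,f_1(i),\dots,f_d(i)\big),\qquad i\in[d].$$

Let $\mathcal G$ consist of all the $g_f$ and the zero function. Its VC dimension is at most $d$.

By interpolation, once $j-1$ points of $g_f$ are known, its point with any other first coordinate has exactly

$$b_j=\prod_{l\ge j}q_l=\Theta(N^{\Delta_j})$$

possible values. With the zero function as center, we get $\phi(N)=|\mathcal G|=1+\prod_jb_j=\Theta(N^\beta)$. Proposition 1 gives the claimed value of $T_N$.

The features with first coordinate at most $j$ carry a configuration of volume $b_j^j$. By Theorem 1, $D_N\ge\alpha L-O(\log L)$.

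For the converse, use the following learner. If the test feature occurs in the training set, copy its label. Otherwise, suppose that the training set has $j-1$ distinct features labeled $1$. If some $g_f$ contains all of them and the test feature, assign probability $1/(2db_j)$ to the label $1$. If not, assign it probability $0$.

Consider a realizable sequence with $j$ distinct features labeled $1$. Each of them costs at most $\log(2db_j)$. If $j<d$, at most $db_{j+1}$ features labeled $0$ receive a positive probability for the label $1$, each equal to $1/(2db_{j+1})$. Together they cost at most $\log2$. If $j=d$, they cost nothing. So $D_N\le\max_jj\log b_j+O(1)=\alpha L+O(1)$. ∎

### Proof of Theorem 3

In this proof, constants may depend on $\mathcal G$ and on the number $a$ chosen below. Write $\alpha,\beta$ for $\alpha(\mathcal G),\beta(\mathcal G)$. By Theorem 1 and Proposition 1, they are the upper limits of $\log\psi(N)/L$ and $\log\phi(N)/L$.

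**The Gap:** If $\phi$ is bounded, then $\alpha=\beta=0$. Otherwise, for every $n$, (F3) gives $n+1$ members of some $\mathcal F(g_0,V)$ with a common pairwise intersection. At least $n$ of them have a point outside this intersection. One such point from each forms a configuration with $k=1$ and volume $n$. So $\psi(n)\ge n$ and $\alpha\ge1$.

**Upper Bound:** Fix $a>\alpha\ge1$, so that $\log\psi(n)\le a\log n+O(1)$ for all $n$. Take a regular configuration with $H(X)\ge\log\phi(N)-O(\log L)$.

Order its coordinates greedily, so that each has the largest conditional entropy given the earlier ones. Put $e_j=H(X_j|X_1,\dots,X_{j-1})$, and $e_j=0$ for $j>k$. Let $c_l=\sum_{i=1}^l\min\{1,a/i\}$. Lemma 5 with $C=[j]$ has $s=e_{j+1}$, and gives

$$e_{j+1}+\dots+e_{j+l}\le c_l\,e_{j+1}+O(\log L).\tag{9}$$

Sum (9) over $j=0,\dots,k-1$. The left side becomes $\sum_{i=0}^{l-1}\big(H(X)-e_1-\dots-e_i\big)$. By (9) with $j=0$, we have $e_1+\dots+e_i\le c_iL+O(\log L)$. Hence

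$$(l-c_l)H(X)\le L\sum_{i=0}^{l-1}c_i+O(\log L).$$

Take $l=\lceil7a\rceil$ and $u=l/a\in[7,8]$. Since $c_i\le\int_0^i\min\{1,a/x\}\,dx$,

$$c_l\le a(1+\log u),\qquad\sum_{i=0}^{l-1}c_i\le a^2\big(\tfrac12+u\log u\big).$$

Therefore

$$\beta\le a\cdot\frac{\frac12+u\log u}{u-1-\log u}\le\frac72\,a.$$

The last step holds because $\frac72(u-1-\log u)-\frac12-u\log u$ is concave on $[7,8]$ and exceeds $0.06$ at both ends. Now let $a$ decrease to $\alpha$.

**A Class with Ratio Close to 2:** Fix $d\ge2$. Put $\kappa=\frac1{d+1}$, $\delta=\frac1d-\kappa$ and $K=2d/\delta$. Call a graph on $n$ vertices *sparse* if every bipartite subgraph with parts $A,B$ and minimum degree at least $K$ has at most $n^{-\kappa}|A||B|$ edges.

Consider the random graph with edge probability $n^{-1/d}$. A violating subgraph with $s$ edges has $|A|,|B|\le s/K$ and $|A||B|<sn^\kappa$. So the graph fails to be sparse with probability at most

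$$\sum_{s\ge K}n^{2s/K}\big(en^{-\delta}\big)^s=O(n^{-d}).$$

The expected number of $d$-cliques is $\Theta(n^{(d+1)/2})$, and graphs that are not sparse contribute $O(1)$ to it. Hence, for every large $n$, there is a sparse graph $G_n$ with $\Omega(n^{(d+1)/2})$ such cliques.

Let $\mathcal X$ be the vertex set of the disjoint union of the $G_n$. Let $\mathcal G$ consist of the zero function and the indicators of the $d$-cliques. Then $\beta\ge(d+1)/2$.

To bound $\alpha$, take a configuration on at most $N$ points with $k\le d$. Fix and drop every coordinate whose side is below $2K$. Then discard the tuples that use one of the at most $d$ points where $g_0=1$. Moving along lines shows that some tuple survives, and each surviving line loses at most $d\le K$ tuples. The volume has decreased by at most a constant factor. All sides are now at least $K$, and all tuples are cliques.

Let $k$ be the remaining number of coordinates. If $k\le1$, the volume is at most $N$. If $k\ge2$, each line stays within one graph, so we may restrict to a single $G_n$ without decreasing the sides.

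The pairs $(v_1,v_k)$ form a bipartite graph of minimum degree at least $K$. By sparseness, some value of $v_1$ is compatible with at most a fraction $n^{-\kappa}$ of the values of $v_k$. Fix it, and repeat with $v_2,\dots,v_{k-1}$. We reach a line in direction $k$ of size at most

$$\min\{n,N\}\,n^{-(k-1)\kappa}\le N^{1-(k-1)\kappa}.$$

The same applies in every direction. Thus

$$\alpha\le\max_k\frac{k(d+2-k)}{d+1}\le\frac{(d+2)^2}{4(d+1)}.$$

So $\beta/\alpha\ge2(d+1)^2/(d+2)^2$, which tends to $2$ as $d\to\infty$. ∎

### Proof of Corollary 1

Write $g_w(x)=\mathbf 1\{\langle w,\tilde x\rangle>0\}$ with $\tilde x=(x,1)$. On a finite set $V$, we may assume that no inner product vanishes. Given a center $w_0$, map $x$ to $x'=\tilde x/\langle w_0,\tilde x\rangle$. These points lie in an affine space of dimension $\nu$, and $g_w(x)\ne g_{w_0}(x)$ exactly when $\langle w,x'\rangle<0$. A small perturbation into general position preserves all these strict separations. So (F4) gives $\phi(N)=O(N^{\lfloor\nu/2\rfloor})$.

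For the converse, let $k=\lfloor\nu/2\rfloor$, which we may assume is positive. Take the points $(t,t^2,\dots,t^\nu)$, $t\in[N]$. Among these, the polynomial $\frac12-\prod_{i\le k}(t-t_i)^2$ is positive exactly at $t_1,\dots,t_k$. So every $k$-subset is cut off by a halfspace, and $\psi(N)\ge\lfloor N/k\rfloor^k$. Theorem 1, Proposition 1 and $D_N\le T_N$ complete the proof. ∎
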